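\documentclass[10pt,letterpaper]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal Convex Regularizers for Sparse and Low-Rank Data:\\ An Elastic Net Law and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal convex regularizer of a data distribution is the gauge of the unit-volume convex body that minimizes the expected gauge. It is the $\ell_1$-norm for uniformly random signed basis vectors, and the $\ell_2$-norm for uniformly random unit vectors. We determine what lies between these cases. For uniformly random $k$-sparse unit vectors in $\R^n$, and for every $1\le k\le n$, we show that the optimal convex regularizer agrees, up to scaling and universal constants, with the elastic net $\|x\|_1+(k^{3/2}/n)\|x\|_2$. We also show that it is \emph{exactly} the $\ell_1$-norm up to a sharp threshold $k\sim c_*n^{2/3}$, where $c_*\approx2.18$ is explicit. Both statements hold for $n\times n$ matrices of rank $k$, with the nuclear and Frobenius norms and with $c_*\approx1.16$. The main tool is a general inequality between the gradients of the optimal convex regularizer and the optimal nonconvex regularizer, which controls the former without a formula for it.
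\end{abstract}

\section{Introduction}

The $\ell_1$-norm is the standard convex penalty for sparse vectors, and the nuclear norm is the standard one for low-rank matrices. Their unit balls are the convex hulls of the simplest signals of each kind, those of sparsity one or rank one \cite{CRPW}. The signals to which they are applied are rarely so simple. One may therefore wonder whether the penalty ought to change as the sparsity or the rank grows.

The framework of optimal regularization \cite{LOSC} gives this question a precise meaning. For a distribution $P$ on $\R^d$, Leong, O'Reilly and Soh \cite[Section 4]{LOS} study the problem
\begin{equation}\label{eq:main}
\argmin_{K\ \text{convex body}}\ \E_P[\|x\|_K]\qquad\mathrm{s.t.}\qquad \vol(K)=1,
\end{equation}
where $K$ contains the origin in its interior and $\|\cdot\|_K$ is its gauge. They observe that closed forms are hard to obtain, and they compute solutions in the plane. Two of their examples are the uniform distribution on the signed basis vectors, which gives the $\ell_1$-norm, and the uniform distribution on the circle, which gives the $\ell_2$-norm. These are the two ends of a family indexed by sparsity, which leads us to ask:
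\begin{center}
\textit{For how large a $k$ is the $\ell_1$-norm the optimal convex regularizer for random $k$-sparse data,\\ and what replaces it afterwards?}
\end{center}

\subsection{Uniformly Random Sparse and Low-Rank Signals}

We treat two models together. Throughout, $n\ge2$ and $1\le k\le n$.
\begin{center}
\begin{tabular}{lll}
 & Vector model & Matrix model\\ \hline
ambient space and its dimension & $\R^n$, \ $d=n$ & $\R^{n\times n}$, \ $d=n^2$\\
$\sigma_1(x)\ge\dots\ge\sigma_n(x)$ & sorted absolute entries & singular values\\
$\Sigma_k$ & at most $k$ nonzero entries & rank at most $k$\\
$m=\dim\Sigma_k$ & $k$ & $k(2n-k)$
\end{tabular}
\end{center}
We write $\|x\|_1=\sum_i\sigma_i(x)$ for the $\ell_1$-norm or the nuclear norm, and $|x|$ for the Euclidean norm. Their unit balls are $B_1$ and $B_2$. Let $P_k$ be the distribution with density proportional to $e^{-|x|^2/2}$ with respect to $m$-dimensional Hausdorff measure on $\Sigma_k$. Its radius and direction are independent, so \eqref{eq:main} has the same solution for $P_k$ as for the uniform distribution on the unit vectors of $\Sigma_k$. In the vector model, $P_k$ places independent standard Gaussians on a random support of size $k$. The answer is governed by the parameter
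\[
\tau:=\frac{m\sqrt k}{d},\qquad\text{which satisfies}\qquad \frac{k^{3/2}}{n}\le\tau\le\frac{2k^{3/2}}{n}.
\]

\subsection{Our Contributions}

In Section \ref{sec:gradient}, we prove an inequality between the gradients of the optimal convex and nonconvex regularizers (Theorem \ref{thm:gradient}). It requires no symmetry of the data and no smoothness of the optimal body. In Section \ref{sec:net}, we use it to show that the optimal convex regularizer for $P_k$ is equivalent to the elastic net $\|x\|_1+\tau|x|$, with constants independent of $k$ and $n$ (Theorem \ref{thm:net}). The same argument shows that it equals $\|\cdot\|_1$ whenever $(m+1)\sqrt k\le d+1$. In Section \ref{sec:threshold}, we locate the point at which exact optimality of $\|\cdot\|_1$ ends, including the leading constant, in both models (Theorem \ref{thm:threshold}).

\subsection{Related Work}

\paragraph{Optimal convex regularization.}
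Problem \eqref{eq:main} goes back to Petty's geominimal surface area \cite{Petty}. Existence, uniqueness and continuity of its solution for general measures are due to Luo, Ye and Zhu \cite{LYZ}. The closest work to ours is by Metya, Leong and Soh \cite{MLS}. They derive KKT conditions for \eqref{eq:main} and prove that the $\ell_1$-ball is optimal for the signed basis vectors, which is our vector model with $k=1$. They prove the same for densities whose optimal nonconvex regularizer is an $\ell_p$-quasinorm with $p<1$. These results certify an explicit candidate. Above our threshold no candidate is available, and we know of no earlier description of the solution for $1<k<n$. Optimality of the $\ell_1$-norm under different criteria, based on uniform recovery, is studied in \cite{TGV}.

\paragraph{Variational problems with a convexity constraint.}
Expressing optimality through the convex order, as in Lemma \ref{lem:opt}, is a familiar idea. It appears in multidimensional screening \cite{RC} and in log-concave approximation \cite{DSS}. Perturbations that cut the graph of a minimizer were used to prove regularity in \cite{CL}. Our Lemma \ref{lem:key} was motivated by the fact that flows of the form $\partial_tf=\operatorname{div}\nabla\varphi(\nabla f)$ preserve convexity \cite{GGIS}, although its proof uses no flow.

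\paragraph{Elastic nets.}
The elastic net was introduced in \cite{ZH}, and we use its $1$-homogeneous form. The convex hull of the $s$-sparse unit vectors defines the $s$-support norm, which is within a factor $\sqrt2$ of $\max\{|x|,\|x\|_1/\sqrt s\}$ \cite{AFS}. Taking the convex hull of the data would suggest $s=k$. Theorem \ref{thm:net} shows that \eqref{eq:main} instead selects $s$ of order $\max\{1,k^3/n^2\}$.

\section{Preliminaries}\label{sec:prelim}

The letters $c,C,C_1,\dots$ denote positive universal constants. A \emph{convex gauge} is a sublinear function $f$ that is positive away from the origin. We write $K_f=\{f\le1\}$, and we recall that all subgradients of $f$ lie in the polar body $K_f^\circ$. We call $f$ \emph{optimal} for $P$ if it minimizes $\mathcal J(f):=\vol(K_f)^{1/d}\,\E_Pf$, that is, if a dilate of $K_f$ solves \eqref{eq:main}. All data distributions are assumed to have a finite first moment and not to be concentrated on a half-space $\{\ip{\cdot}{v}\ge0\}$.

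\begin{theorem}[Special case of Theorems 3.1 and 3.2 in \cite{LYZ}]\label{thm:LYZ}
Problem \eqref{eq:main} has a unique solution. If $\E_{P_j}g\to\E_Pg$ for every continuous positively $1$-homogeneous $g$, then the gauges of the solutions for $P_j$ converge to that for $P$, uniformly on the sphere.
\end{theorem}

We will often use the following fact \cite[Theorem 24.5]{Rock}. If finite convex functions $f_j$ converge pointwise to a finite $f$, if $x_j\to x$, and if $z_j\in\partial f_j(x_j)$, then $\dist(z_j,\partial f(x))\to0$.

\paragraph{Two measures on the boundary.}
The \emph{cone measure} $\nu_f$ is the law of $x/f(x)$ for $x$ uniform in $K_f$. It satisfies
\begin{equation}\label{eq:polar}
\int_{\R^d}H(x)\dd x=d\vol(K_f)\int_0^\infty t^{d-1}\,\E_{\nu_f}[H(tx)]\dd t.
\end{equation}
The data define a second probability measure $\mu_f$ on $\partial K_f$ by
\[
\E_{\mu_f}H:=\E_P\big[f(x)H(x/f(x))\big]\big/\E_Pf.
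\]
We drop the subscript when $f$ is clear. Part (a) below is a form of the KKT conditions of \cite{MLS}.

\begin{lemma}\label{lem:opt}
Let $f$ be a convex gauge.
\begin{enumerate}[(a)]
\item $f$ is optimal if and only if $\E_\nu g\le\E_\mu g$ for every sublinear $g$.
\item If $f$ is optimal, then $\E_\nu G\le\E_\mu G$ for every convex $G:\R^d\to\R$.
\item If $f$ is optimal and $P$ has a density, then for every continuous $\psi\ge0$,
\[
\E_\nu\,\psi(\nabla f)=\E_\mu\,\psi(\nabla f),\qquad \E_\nu\big[\psi(\nabla f)|x|\big]\le\E_\mu\big[\psi(\nabla f)|x|\big].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:polar}, every convex gauge $g$ satisfies $\mathcal J(g)/\mathcal J(f)=\E_\mu g\cdot(\E_\nu g^{-d})^{1/d}$. By Jensen's inequality this is at least $\E_\mu g/\E_\nu g$, which proves sufficiency in (a). For necessity, the derivative of $\mathcal J(f+tg)/\mathcal J(f)$ at $t=0^+$ equals $\E_\mu g-\E_\nu g$.

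For (b), write $G$ on $\partial K_f$ as a supremum of affine functions $\ip ax+\beta$ with $(a,\beta)$ in a bounded set. For large $A$, the supremum of the functions $\ip ax+(\beta+A)f(x)$ is sublinear and equals $G+A$ on $\partial K_f$.

For (c), let $h(x,z)$ be one of $\ip zx$, $-\ip zx$ and $|x|$. For $t>0$, the function
\[
g_t(x)=\max_{z\in K_f^\circ}\{\ip zx+t\psi(z)h(x,z)\}
\]
is sublinear. The quotients $(g_t-f)/t$ are bounded on $\partial K_f$. As $t\downarrow0$, they converge to $\psi(\nabla f(x))h(x,\nabla f(x))$ wherever $f$ is differentiable. Now apply (a), and note that $\ip{\nabla f(x)}{x}=1$ on $\partial K_f$.
\end{proof}

\paragraph{Invariance.}
We call a function or measure \emph{invariant} if it is unchanged by signed permutations in the vector model, or by the maps $x\mapsto UxV$ with $U,V$ orthogonal in the matrix model. By uniqueness, the optimal gauge of an invariant distribution is an invariant norm. An invariant seminorm has the form $f=\bar f\circ\sigma$, where $\bar f$ is an invariant seminorm on $\R^n$. If $z\in\partial f(x)$, then $\sigma(z)\in\partial\bar f(\sigma(x))$, and $x$ and $z$ have a simultaneous ordered singular value decomposition \cite{Lewis}. For vectors, the last statement means that one signed permutation sorts both.

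Let $\xi$ be a standard Gaussian element of $\R^k$ in the vector model, and of $\R^{k\times(2n-k)}$ in the matrix model. Then $\theta:=\xi/|\xi|$ is uniform on $\mathbb S^{m-1}$. Under $P_k$, the vector $(\sigma_1(x),\dots,\sigma_k(x))$ has the same law as $\sigma(\xi)$. This is immediate for vectors. For matrices, the Jacobian of the singular value decomposition \cite{DGM} shows that both laws have density proportional to
\begin{equation}\label{eq:density}
e^{-|s|^2/2}\prod_{i<j\le k}(s_i^2-s_j^2)\prod_{i\le k}s_i^{2(n-k)}\qquad\text{on }s_1>\dots>s_k>0.
\end{equation}

We record three standard estimates.

\begin{lemma}\label{lem:est}
\begin{enumerate}[(a)]
\item If $f$ is a norm, $x_0\in K_f$ and $0<a<1$, then $\nu_f(\ip x{x_0}\ge a|x_0|^2)\ge\frac12(1-a)^d$.
\item For $m\ge2$, a cap of angular radius $\alpha\le\pi/2$ in $\mathbb S^{m-1}$ has probability at least $(\sin\alpha)^m/(2m)$.
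\item For all $\epsilon>0$, we have $\PP(\|\theta\|_1\le\epsilon\sqrt k)\le(v_{n,k}\,\epsilon)^m$, where $v_{n,k}\le e$. In the matrix model, $v_{n,k}\to1$ as $k/n\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), consider the subset $ax_0+(1-a)\{y\in K_f:\ip y{x_0}\ge0\}$ of $K_f$. For (b), project the cap onto its base, and use that the unit ball of $\R^m$ has at most twice the volume of that of $\R^{m-1}$.

For (c), let $v_{n,k}^m=\vol(\sqrt kB_1)/\vol(B_2)$, with both balls taken in the $m$-dimensional space of $\xi$. The stated probability bound holds because the cone over the event lies in $\epsilon\sqrt kB_1$. For vectors, $B_2$ contains a cube of side $2/\sqrt k$, so $v_{n,k}^k\le k^k/k!\le e^k$. For matrices, Urysohn's inequality \cite{Schneider} and the bound $\E\sigma_1(\xi)\le\sqrt k+\sqrt{2n-k}$ \cite{DS} give
\[
v_{n,k}\le\frac{\sqrt k\,\E\sigma_1(\xi)}{\E|\xi|}\le\frac{k+\sqrt m}{\E|\xi|}.
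\]
Since $k\le\sqrt m$ and $\E|\xi|\ge\sqrt{2m/\pi}$, this is at most $\sqrt{2\pi}<e$. The limit follows from $v_{n,k}\ge1$ and $\E|\xi|\sim\sqrt m$.
\end{proof}

\section{Comparing the Convex and Nonconvex Optimal Regularizers}\label{sec:gradient}

If $P$ has a density $p$, define the positively $1$-homogeneous function
\begin{equation}\label{eq:F}
F(x):=\Big(\int_0^\infty t^dp(tx)\dd t\Big)^{-1/(d+1)}.
\end{equation}
When $F$ is positive and continuous on the sphere, it is, up to scaling, the optimal regularizer among all gauges of star bodies \cite[Theorem 3]{LOSC}. The next result transfers information from this explicit function to the optimal convex gauge.

\begin{theorem}\label{thm:gradient}
Suppose that $F$ is positive and Lipschitz on the sphere, and let $f$ be an optimal convex gauge for $P$. For every convex $\varphi\in C^1(\R^d)$,
\begin{equation}\label{eq:gradient}
\E_{\mu_f}\big\langle\nabla\log F-\nabla\log f,\ \nabla\varphi(\nabla f)\big\rangle\ge0.
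\end{equation}
In particular, $\E_{\mu_f}\varphi(\nabla\log f)\le\E_{\mu_f}\varphi(\nabla\log F)$.
\end{theorem}

Formally, one obtains \eqref{eq:gradient} by perturbing $f$ in the direction $\operatorname{div}\nabla\varphi(\nabla f)$ and integrating by parts. The difficulty is that $f$ need not be smooth, and that the perturbed function need not be convex. The following lemma avoids both problems by building the perturbation from cuts of equal area along parallel lines.

\begin{lemma}\label{lem:key}
Let $W:\R^d\to\R$ be Lipschitz with compact support, and suppose that $\int GW\ge0$ for every convex $G:\R^d\to\R$. Let $f:\R^d\to\R$ be convex with $\int fW=0$. Then $\int\ip{\nabla W}{\nabla\varphi(\nabla f)}\le0$ for every convex $\varphi\in C^1(\R^d)$.
\end{lemma}

\begin{proof}
Choose $R$ such that $W$ is supported in $\{|x|<R\}$. After adding $(|x|-R)_+^2$ to $f$, we may assume that $f$ grows superlinearly. Fix a unit vector $v$. For $y\in v^\perp$ and $\lambda\in\R$, put
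\[
q(y,s)=f(y+sv)-\lambda s,\qquad M(y)=\min_sq(y,s).
\]
For each $y$, the minimizer $s(y,\lambda)$ is unique for all but countably many $\lambda$. For each $\lambda$, the convex function $M$ is differentiable almost everywhere. Hence the points
\[
x(y,\lambda)=y+s(y,\lambda)v,\qquad z(y,\lambda)=\nabla M(y)+\lambda v
\]
are defined for almost every $(y,\lambda)$.

\emph{Step 1: cutting.} Let $\psi\ge0$ be continuous with compact support. Fix a $\lambda$ for which these points are defined for almost every $y$. We claim that
\begin{equation}\label{eq:cut}
\int_{v^\perp}W(x(y,\lambda))\,\psi(z(y,\lambda))\dd y\ge0.
\end{equation}
For $t>0$, let $\kappa_t(y)$ be the level at which the planar convex set
\[
A_y=\{(s,r):q(y,s)\le r\le\kappa_t(y)\}
\]
has area $t$. The function $\kappa_t$ is convex. Indeed, if $y=(1-\beta)y_0+\beta y_1$ with $0\le\beta\le1$, then
\[
(1-\beta)A_{y_0}+\beta A_{y_1}\subset\{(s,r):q(y,s)\le r\le(1-\beta)\kappa_t(y_0)+\beta\kappa_t(y_1)\},
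\]
and the left side has area at least $t$ by the Brunn--Minkowski inequality. As $t\downarrow0$ we have $\kappa_t\downarrow M$. The Legendre transforms are finite and satisfy $\kappa_t^*\uparrow M^*$, locally uniformly by Dini's theorem.

For a nonempty compact set $U\subset v^\perp$, define the convex functions
\[
\kappa_t^U(y)=\max_{\zeta\in U}\{\ip\zeta y-\kappa_t^*(\zeta)\},\qquad G_t(y+sv)=\max\{f(y+sv),\ \kappa_t^U(y)+\lambda s\}.
\]
Since $\kappa_t^U\le\kappa_t$, the number $a_t(y)=t^{-1}\int(G_t-f)(y+sv)\dd s$ lies in $[0,1]$. We can identify it for small $t$ in two cases.
\begin{itemize}
\item If $\nabla M(y)\in\operatorname{int}U$, then eventually $\partial\kappa_t(y)\subset U$. Thus $\kappa_t^U(y)=\kappa_t(y)$ and $a_t(y)=1$.
\item If $\nabla M(y)\notin U$, then $\kappa_t^U(y)\to\max_{\zeta\in U}\{\ip\zeta y-M^*(\zeta)\}<M(y)$. Thus eventually $a_t(y)=0$.
\end{itemize}
On the line $y+\R v$, the function $G_t-f$ vanishes outside an interval that shrinks to $x(y,\lambda)$. By hypothesis, $t^{-1}\int(G_t-f)W\ge0$. Take $U=\{\zeta:\psi(\zeta+\lambda v)\ge a\}$ with $a>0$. For all but countably many $a$, the set $\{y:\psi(z(y,\lambda))=a\}$ is null, and dominated convergence gives
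\[
\int W(x(y,\lambda))\,\mathbf 1\{\psi(z(y,\lambda))>a\}\dd y\ge0.
\]
This is trivially true if $U$ is empty. Integrating over $a$ proves \eqref{eq:cut}.

\emph{Step 2: smoothing.} Let $f_j$ be the sum of $|x|^2/j$ and a symmetric mollification of $f$ at scale $1/j$. Then $f_j$ is smooth and strongly convex, $f_j\ge f$, and $f_j\to f$ locally uniformly. Define $x_j$ and $z_j$ from $f_j$ as above, so that $z_j=\nabla f_j(x_j)$. The substitution $\lambda=\partial_vf_j(y+sv)$ gives
\begin{equation}\label{eq:subst}
\int W\,\psi(\nabla f_j)\,\partial_v^2f_j\dd x=\iint W(x_j(y,\lambda))\,\psi(z_j(y,\lambda))\dd y\dd\lambda.
\end{equation}
The integrand on the right is bounded by $\sup|W|\sup\psi$, and it vanishes outside a bounded set whose size does not depend on $j$ or $v$. Uniqueness of the minimizer gives $x_j\to x$ almost everywhere. The convex functions $\min_s\{f_j(y+sv)-\lambda s\}$ converge pointwise to $M$, so also $z_j\to z$ almost everywhere. By \eqref{eq:cut}, the quantity \eqref{eq:subst} therefore has a nonnegative limit.

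\emph{Step 3: averaging over directions.} By mollifying $\varphi$ and adding a small multiple of $|z|^2$, we may assume that $\varphi$ is smooth with positive definite Hessian. Regard $\nabla^2\varphi(z)$ as the covariance of a centered Gaussian and integrate in polar coordinates. This gives
\[
\nabla^2\varphi(z)=\int_{\mathbb S^{d-1}}vv^T\,\psi_v(z)\dd v,
\]
where $\psi_v(z)\ge0$ is jointly continuous. The gradients $\nabla f_j$ are uniformly bounded on the support of $W$, so we may cut off $\psi_v$ in the variable $z$. Integration by parts yields
\[
-\int\ip{\nabla W}{\nabla\varphi(\nabla f_j)}=\int W\operatorname{tr}\big(\nabla^2\varphi(\nabla f_j)\nabla^2f_j\big)=\int_{\mathbb S^{d-1}}\int W\,\psi_v(\nabla f_j)\,\partial_v^2f_j\dd x\dd v.
\]
The right side has a nonnegative limit by Step 2. On the left, $\nabla f_j\to\nabla f$ boundedly and almost everywhere on the support of $W$.
\end{proof}

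\begin{proof}[Proof of Theorem \ref{thm:gradient}]
By \eqref{eq:polar} and \eqref{eq:F}, we have $\mathrm d\mu=r\dd\nu$, where $r$ is a constant multiple of the $0$-homogeneous function $(f/F)^{d+1}$. Let $\chi\ge0$ be smooth, nonzero and compactly supported in $(0,\infty)$, and put $W=\chi(f)(r-1)$. By \eqref{eq:polar} and Lemma \ref{lem:opt}(b), the pair $W,f$ satisfies the hypotheses of Lemma \ref{lem:key}. Write $u=\nabla\varphi(\nabla f)$, which is $0$-homogeneous, and note that
\[
\nabla W=\chi'(f)(r-1)\nabla f+\chi(f)\nabla r.
\]
The first term contributes to $\int\ip{\nabla W}u$ a multiple of $\E_\mu\ip{\nabla f}u-\E_\nu\ip{\nabla f}u$, which is zero by Lemma \ref{lem:opt}(c). The second contributes a positive multiple of
\[
\E_\nu\ip{\nabla r}u=(d+1)\,\E_\mu\ip{\nabla\log f-\nabla\log F}u.
\]
This proves \eqref{eq:gradient}. The last assertion follows from convexity of $\varphi$, since $\nabla\log f=\nabla f$ on $\partial K_f$.
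\end{proof}

\section{The Elastic Net Law}\label{sec:net}

We now return to $P_k$. We call an invariant norm $f$ \emph{normalized} if $\bar f(\mathbf 1_k)=k$, where $\mathbf 1_k\in\R^n$ consists of $k$ ones followed by zeros. Thus $\|\cdot\|_1$ is normalized.

\begin{theorem}\label{thm:net}
In either model, and for every $1\le k\le n$, the normalized optimal convex gauge $f$ for $P_k$ satisfies
\begin{equation}\label{eq:net}
\max\Big\{\|x\|_1,\ \frac{\tau}{81}|x|\Big\}\ \le\ f(x)\ \le\ \|x\|_1+C\tau|x|\qquad\text{for all }x\in\R^d.
\end{equation}
For $k<n$, the upper bound also holds with $C\tau$ replaced by
\[
L_0:=\frac{\big((m+1)\sqrt k-(d+1)\big)_+}{d-m}.
\]
In particular, $f=\|\cdot\|_1$ whenever $(m+1)\sqrt k\le d+1$.
\end{theorem}

The bounds hold in every direction, including those near which $K_f$ has only an exponentially small part of its volume. We obtain the lower bound by testing Lemma \ref{lem:opt}, and the upper bound from Theorem \ref{thm:gradient}.

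We begin with some facts about an arbitrary normalized invariant norm $f$. Averaging over permutations of the first $k$ coordinates shows that $f\ge\|\cdot\|_1$ on $\Sigma_k$. Every $z\in K_f^\circ$ satisfies $k\sigma_k(z)\le\ip{\sigma(z)}{\mathbf 1_k}\le k$, so
\begin{equation}\label{eq:topk}
\sigma_i(z)\le1\qquad\text{for all }i\ge k.
\end{equation}
Let $\Delta(z)=|(\sigma(z)-1)_+|$ be the Euclidean distance from $z$ to $B_1^\circ$, and define the $0$-homogeneous function
\[
N(x)=N_f(x):=\max_{z\in\partial f(x)}\Delta(z).
\]
Since $f(x)=\ip zx$ for $z\in\partial f(x)$, we have
\begin{equation}\label{eq:fN}
f(x)\le\|x\|_1+N(x)|x|.
\end{equation}
For the upper bound in \eqref{eq:net}, our task is to control $N$.

\subsection{The Lower Bound}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:net}]
The sublinear function $g=\max\{f,\|\cdot\|_1\}$ equals $f$ on $\Sigma_k$. Hence $\E_\nu g\le\E_\mu g=1$. Since $g\ge1$ on $\partial K_f$, this forces $g=f$. Thus $f\ge\|\cdot\|_1$ everywhere.

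Next, put $R=\max_{K_f}|x|$ and $t=e^3/\sqrt k$. We show that $R\le4td/m=4e^3/\tau$, which suffices because $4e^3<81$. Since $m\le d$, we may assume that $R\ge4t$. Let $G(x)=(|x|/t-1)_+$. By Lemma \ref{lem:est}(c), the probability $p_0=\PP(\|\theta\|_1<1/t)$ is at most $e^{-2m}$. Using $f\ge\|\cdot\|_1$, we get
\[
\E_\mu G=\frac{\E_{P_k}(|x|/t-f(x))_+}{\E_{P_k}f}\le\frac{\E(1/t-\|\theta\|_1)_+}{\E\|\theta\|_1}\le\frac{p_0}{1-p_0}\le\frac12e^{-m}.
\]
On the other hand, Lemma \ref{lem:est}(a) with $|x_0|=R$ and $a=2t/R\le1/2$ gives
\[
\E_\nu G\ge\nu(|x|\ge2t)\ge\tfrac12(1-2t/R)^d\ge\tfrac12e^{-4td/R}.
\]
Lemma \ref{lem:opt}(b) now shows that $4td/R\ge m$.
\end{proof}

\subsection{The Gradient Inequality for Singular Data}

The distribution $P_k$ has no density for $k<n$, so we thicken it. The gradient of the resulting $F$ is large in the directions normal to $\Sigma_k$. By \eqref{eq:topk}, a test function $\varphi$ that depends only on $\Delta$ does not detect these directions.

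\begin{proposition}\label{prop:singular}
Let $k<n$, and let $f$ be the normalized optimal gauge for $P_k$. For every continuous $\psi\ge0$ and every $L\ge0$,
\begin{gather}
\E_\nu\,\psi(N)=\E_\mu\,\psi(N),\qquad\E_\nu\big[\psi(N)|x|\big]\le\E_\mu\big[\psi(N)|x|\big],\label{eq:transfer}\\
\E_\mu\Big[(N-L)_+\Big((d+1)(N+1)-\frac{m+1}{|x|}\Big)\Big]\le0.\label{eq:singular}
\end{gather}
\end{proposition}

\begin{proof}
For $\delta>0$, let $P^\delta$ have density proportional to $e^{-F_\delta^2/2}$, where
\[
F_\delta(x)^2=|x|^2+\delta^{-2}\dist(x,\Sigma_k)^2=|x|^2+\delta^{-2}\sum_{i>k}\sigma_i(x)^2.
\]
For this distribution, the function \eqref{eq:F} is a multiple of $F_\delta$. Under $P^\delta$, the variable $F_\delta(x)$ has the $\chi_d$ distribution and is independent of $x/F_\delta(x)$. Let $f_\delta$ be the normalized optimal gauge for $P^\delta$, and write $N_\delta=N_{f_\delta}$.

We apply Theorem \ref{thm:gradient} with $\varphi=\frac12(\Delta-L)_+^2$. This is half the squared distance to $B_1^\circ+LB_2$, so it is convex and $C^1$. Consider a point $x$ at which $f_\delta$ and $F_\delta$ are differentiable and $\sigma_k(x)>\sigma_{k+1}(x)$. Almost every point has these properties. Put $z=\nabla f_\delta(x)$ and $u=\nabla\varphi(z)$. If $u\neq0$, then it shares the singular frames of $z$ and $x$, and
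\[
\sigma_i(u)=(N_\delta-L)_+\,(\sigma_i(z)-1)_+/N_\delta.
\]
Hence
\[
|u|=(N_\delta-L)_+,\qquad\ip zu\ge(N_\delta-L)_+(N_\delta+1).
\]
By \eqref{eq:topk}, $\sigma_i(u)=0$ for $i\ge k$. Therefore $\dist(x+\epsilon u,\Sigma_k)$ is constant for small $\epsilon\ge0$, and $\ip{\nabla\log F_\delta}u=\ip xu/F_\delta^2$. Inequality \eqref{eq:gradient} becomes
\[
\E_{P^\delta}[f_\delta\ip zu]\le\E_{P^\delta}\big[f_\delta^2\ip xu/F_\delta^2\big]=\frac1{d+1}\,\E_{P^\delta}[f_\delta^2\ip xu].
\]
The equality uses homogeneity and $\E\chi_d^3=(d+1)\E\chi_d$. We conclude that
\begin{equation}\label{eq:delta}
(d+1)\,\E_{P^\delta}\big[f_\delta\,(N_\delta-L)_+(N_\delta+1)\big]\le\E_{P^\delta}\big[f_\delta^2\,|x|\,(N_\delta-L)_+\big].
\end{equation}

We now let $\delta\to0$. Under $P^\delta$, the density of $s=\sigma(x)$ is proportional to $e^{-F_\delta^2/2}$, multiplied by $\prod_{i<j}(s_i^2-s_j^2)$ in the matrix model. Substitute $s_j=\delta t_j$ for $j>k$. Dominated convergence and \eqref{eq:density} then show that the law of $\sigma(x)$ converges to its law under $P_k$. By invariance, $P^\delta\to P_k$ weakly. All moments stay bounded because $|x|\le F_\delta(x)$. Theorem \ref{thm:LYZ} therefore gives $f_\delta\to f$ uniformly on the sphere. In particular, the functions $N_\delta$ are uniformly bounded.

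The function $\Delta$ is constant on $\partial f(x)$ for Lebesgue-almost every $x$. The same holds for $P_k$-almost every $x$. Indeed, by \eqref{eq:topk}, $\Delta(z)$ depends only on the first $k$ entries of $\sigma(z)$. These form a subgradient of the convex function $s\mapsto\bar f(s,0)$ on $\R^k$ at $(\sigma_1(x),\dots,\sigma_k(x))$, and this point has a density. At every such $x$, we have $N_\delta(x_\delta)\to N(x)$ whenever $x_\delta\to x$.

By Skorokhod's representation and uniform integrability, we may thus pass to the limit in \eqref{eq:delta}. Under $P_k$ the radius is $\chi_m$ and independent of the direction, so
\[
\E_{P_k}\big[f^2|x|(N-L)_+\big]=(m+1)\,\E_{P_k}\big[f^2|x|^{-1}(N-L)_+\big].
\]
Dividing by $\E_{P_k}f$ gives \eqref{eq:singular}. Finally, \eqref{eq:transfer} is the limit of Lemma \ref{lem:opt}(c) for $P^\delta$. The data terms converge as above. The cone measure terms converge because the direction has density proportional to $f_\delta^{-d}$ under $\nu_{f_\delta}$.
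\end{proof}

\subsection{The Upper Bound}

\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:net}]
If $k=n$, then rotation invariance and uniqueness give $f=\sqrt n\,|\cdot|=\tau|\cdot|$. Assume that $k<n$.

\emph{The explicit bound.} On $\Sigma_k\cap\partial K_f$, inequality \eqref{eq:fN} gives $1/|x|\le\sqrt k+N$. Therefore
\[
(d+1)(N+1)-\frac{m+1}{|x|}\ge(d-m)(N-L_0).
\]
Taking $L=L_0$ in \eqref{eq:singular}, we obtain $\E_\mu(N-L_0)_+^2=0$. By \eqref{eq:transfer}, $N\le L_0$ Lebesgue-almost everywhere. Now \eqref{eq:fN} and continuity give $f\le\|\cdot\|_1+L_0|\cdot|$. If $k\le n/2$, then $d-m\ge d/4$ and $L_0\le4\tau$, so \eqref{eq:net} follows.

\emph{The range $n/2<k<n$.} Here $\tau\ge c\sqrt n$. Put $\Lambda=\max_{|x|=1}f(x)$ and $\epsilon=\sqrt n/\Lambda$. It suffices to bound $\epsilon$ below by a universal constant, so assume that $\epsilon\le1/4$. Let $L=\Lambda-4\sqrt n$ and $\Psi=(N-L)_+$. Since $N\le\Lambda$, we have $\Psi\le4\sqrt n$. We estimate $E:=\E_\mu\Psi=\E_\nu\Psi$ from both sides.

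By \eqref{eq:singular}, $\E_\mu[\Psi(L-1/|x|)]\le0$. Equivalently, $\E_\mu[\Psi(\Lambda-1/|x|)]\le4\sqrt nE$. On $\partial K_f$ we have $1/\Lambda\le|x|\le81/\tau$, and so
\[
\Lambda|x|=1+|x|(\Lambda-1/|x|)\le1+(81/\tau)(\Lambda-1/|x|).
\]
Together with \eqref{eq:transfer}, this gives $\E_\nu[\Psi|x|]\le C_1E/\Lambda$. By Markov's inequality, at least half of $\E_\nu\Psi$ comes from the set $\{|x|\le2C_1/\Lambda\}$. Thus
\begin{equation}\label{eq:Eupper}
E\le8\sqrt n\,\Big(\frac{2C_1}\Lambda\Big)^d\frac{\vol(B_2)}{\vol(K_f)}\le8\sqrt n\,(C_2\epsilon)^d.
\end{equation}
The last step uses $\vol(K_f)\ge(c/\sqrt n)^d\vol(B_2)$. To see this, note that $\bar f(\mathbf 1_n)\le(n/k)\bar f(\mathbf 1_k)=n$, so $f\le n\sigma_1$. For vectors, $K_f$ thus contains a cube of side $2/n$. For matrices, let $\omega$ be uniform on $\mathbb S^{d-1}$. Then $\vol(K_f)/\vol(B_2)=\E f(\omega)^{-d}\ge(n\,\E\sigma_1(\omega))^{-d}$, and $\E\sigma_1(\omega)\le C/\sqrt n$.

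For the other direction, choose $z\in K_f^\circ$ with $|z|=\Lambda$, and let $\zeta=(\sigma_1(z),\dots,\sigma_k(z))$. By \eqref{eq:topk}, $|\zeta|\ge\Lambda-\sqrt n$. Regard $\zeta$ as an element of the space of $\xi$, placed on the diagonal in the matrix model. By Lemma \ref{lem:est}(b), the event $\ip\theta\zeta\ge(1-\epsilon)|\zeta|$ has probability at least $\epsilon^{d/2}/(2d)$. On this event, von Neumann's trace inequality shows that a unit vector $x\in\Sigma_k$ with singular values $\sigma(\theta)$ satisfies
\[
f(x)\ge\sum_{i\le k}\sigma_i(\theta)\zeta_i\ge(1-\epsilon)(\Lambda-\sqrt n)\ge\Lambda-2\sqrt n\ge\Lambda/2.
\]
By \eqref{eq:fN}, it also satisfies $N(x)\ge\Lambda-3\sqrt n$, and hence $\Psi(x)\ge\sqrt n$. The definition of $\mu$ gives $E\ge\sqrt n\,\epsilon^{d/2}/(4d)$. Comparing with \eqref{eq:Eupper}, we obtain $(C_2^2\epsilon)^{d/2}\ge1/(32d)$, so $\epsilon\ge c$.
\end{proof}

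\begin{remark}
The shape of the optimizer changes long before the optimal value does. In the vector model, the cone measure $\nu_1$ of $B_1$ satisfies $\E_{\nu_1}|x|^2=2/(n+1)$. The proof of Lemma \ref{lem:opt}(a) and \eqref{eq:net} then give $\mathcal J(\|\cdot\|_1)/\mathcal J(f)\le\E_{\nu_1}f\le1+C(k/n)^{3/2}$. For $n^{2/3}\ll k\ll n$, the $\ell_1$-norm is thus nearly optimal in value, although it differs from the optimizer by an unbounded factor on the coordinate axes.
\end{remark}

\section{The Sharp Threshold for Exact Optimality}\label{sec:threshold}

Let $\gamma$ be a standard Gaussian variable, and put $h(\lambda)=-\log\E e^{-\lambda|\gamma|}$.

\begin{theorem}\label{thm:threshold}
Define
\[
c_*=\min_{\lambda>0}\frac{3\lambda^{2/3}}{2h(\lambda)}\approx2.18\quad\text{(vector model)},\qquad c_*=\min_{a>0}\Big(\frac a{\log(1+a^2)}\Big)^{2/3}\approx1.16\quad\text{(matrix model)}.
\]
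For every $\eta>0$ and all sufficiently large $n$, the norm $\|\cdot\|_1$ is optimal for $P_k$ if $k\le(1-\eta)c_*n^{2/3}$, and it is not optimal if $k\ge(1+\eta)c_*n^{2/3}$.
\end{theorem}

We first explain the exponent. By Lemma \ref{lem:opt}, $\|\cdot\|_1$ is optimal when the data are more spread out over $\partial B_1$ than the cone measure is. The decisive event is that $\sigma_1$ carries a fraction of order $1/\sqrt k$ of the norm. This has probability $e^{-\Theta(m)}$ under the data and $e^{-\Theta(d/\sqrt k)}$ under the cone measure, and the ratio of the exponents is $\tau$. A majorization argument will show that no other event matters.

By Theorem \ref{thm:net}, $\|\cdot\|_1$ is optimal if $\tau\le1/2$ and is not optimal if $\tau>81$. For the rest of this section we may therefore consider a sequence of pairs $(n,k)$ with $n\to\infty$ and $1/2\le\tau\le81$. Then $k$ is of order $n^{2/3}$ and $m=o(d)$. The measures $\mu$ and $\nu$ now refer to $\|\cdot\|_1$.

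\subsection{Large Deviations of the Data}

Put $\Pi(t)=\PP(\sigma_1(\theta)>t\|\theta\|_1)$. Since $1\le\|\theta\|_1\le\sqrt k$,
\begin{equation}\label{eq:bias}
\Pi(t)/\sqrt k\le\mu(\sigma_1>t)\le\sqrt k\,\Pi(t).
\end{equation}
For $a>0$, let $I_0(a)=\frac12\log(1+a^2)$, and define the positive continuous function
\[
I(a)=\sup_{\lambda>0}\Big\{h(\lambda)-\frac{\lambda^2}{2a^2}\Big\}\quad\text{(vector model)},\qquad I(a)=I_0(a)\quad\text{(matrix model)}.
\]

\begin{lemma}\label{lem:data}
For all $0<t<1$,
\begin{equation}\label{eq:cap}
\Pi(t)\ge\frac{(1-t)^m}{2m}\,e^{-mI_0(t\sqrt k)}.
\end{equation}
Moreover, $-m^{-1}\log\Pi(a/\sqrt k)\to I(a)$, locally uniformly in $a>0$.
\end{lemma}

\begin{proof}
Define $\alpha\in(0,\pi/2)$ by $\cot\alpha=t\sqrt k/(1-t)$. If the first entry of $\theta$ exceeds $\cos\alpha$, then so does $\sigma_1=\sigma_1(\theta)$. In that case
\[
(1-t)\sigma_1>t\sqrt{k(1-\sigma_1^2)}\ge t\sum_{i\ge2}\sigma_i(\theta).
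\]
Since $\sin^2\alpha\ge(1-t)^2/(1+kt^2)$, Lemma \ref{lem:est}(b) gives \eqref{eq:cap}.

By monotonicity of $\Pi$, it suffices to prove the limit for fixed $a$. Put $t=a/\sqrt k$. In the matrix model, \eqref{eq:cap} is one of the two bounds needed. For the other, let $r=\sigma_1/\|\theta\|_1$. The Cauchy--Schwarz inequality gives
\[
1\ge\|\theta\|_1^2\,\big(r^2+(1-r)^2/k\big),
\]
and the last factor increases for $r\ge1/k$. So for large $k$, the event $r>t$ implies $\|\theta\|_1\le\sqrt k\,(a^2+(1-t)^2)^{-1/2}$. Lemma \ref{lem:est}(c) now gives $\Pi(t)\le e^{-m(I_0(a)-o(1))}$.

In the vector model, let $S=(k-1)^{-1}\sum_{i\ge2}|\xi_i|$. Up to a factor between $1$ and $k$, the probability $\Pi(t)$ equals $\PP(|\xi_1|>a_k\sqrt k\,S)$, where $a_k\to a$. For every $\epsilon>0$ and all $r\ge0$, we have $c_\epsilon e^{-(1+\epsilon)r^2/2}\le\PP(|\xi_1|>r)\le e^{-r^2/2}$. Since $I$ is continuous, it remains to find the exponential rate of $\E e^{-ka^2S^2/2}$. By Cram\'er's theorem and Varadhan's lemma \cite[Theorems 2.2.3 and 4.3.1]{DZ},
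\[
-\frac1k\log\E e^{-ka^2S^2/2}\to\inf_s\Big\{\frac{a^2s^2}2+\sup_{\lambda\in\R}\big(h(\lambda)-\lambda s\big)\Big\}=I(a).
\]
The equality is Fenchel duality, together with $h(\lambda)\le0$ for $\lambda\le0$.
\end{proof}

\subsection{Majorization under the Cone Measure}

For decreasing probability vectors $s,w\in\R^n$, write $s\prec w$ if each partial sum of $s$ is at most the corresponding partial sum of $w$. In this case $s$ is an average of permutations of $w$, so $\bar g(s)\le\bar g(w)$ for every invariant seminorm $g$. For $1/k\le t\le1$, let
\[
w_t=\Big(t,\ \underbrace{\tfrac{1-t}{k-1},\dots,\tfrac{1-t}{k-1}}_{k-1},\ 0,\dots,0\Big).
\]
These vectors increase with $t$ in the order $\prec$. For $x\in\partial B_1$, let $T(x)$ be the least $t\in[1/k,1]$ such that $\sigma(x)\prec w_t$.

\begin{lemma}\label{lem:major}
If $\nu(T>t)\le\mu(\sigma_1>t)$ for all $t\in[1/k,1)$, then $\|\cdot\|_1$ is optimal for $P_k$.
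\end{lemma}

\begin{proof}
Both measures are invariant. By averaging, it suffices to check Lemma \ref{lem:opt}(a) for invariant seminorms $g$. The function $\phi(t)=\bar g(w_t)$ is nondecreasing, and $g\le\phi(T)$ on $\partial B_1$. If $x\in\Sigma_k\cap\partial B_1$, then $w_{\sigma_1(x)}\prec\sigma(x)$, so $g(x)\ge\phi(\sigma_1(x))$. Hence
\[
\E_\nu g\le\E_\nu\phi(T)\le\E_\mu\phi(\sigma_1)\le\E_\mu g.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cone}
Uniformly in $t\in[1/k,1)$, we have $\nu(T>t)\le(1-t)^{(1-o(1))d}$.
\end{lemma}

\begin{proof}
If $T(x)>t$, then for some $1\le j\le k-1$,
\begin{equation}\label{eq:tail}
\sum_{i>j}\sigma_i(x)<\rho_j:=(1-t)\frac{k-j}{k-1}\le(1-t)e^{-(j-1)/k}.
\end{equation}
The part of $B_1$ in the cone over this event is contained in $(\Sigma_j\cap B_1)+\rho_jB_1$.

Put $b=d/n$. For $0<\epsilon<1$, the set $\Sigma_1\cap B_1$ has an $\epsilon$-net in $\|\cdot\|_1$ with at most $n(5/\epsilon)^{2b}$ points. For vectors this set is a union of $n$ segments. For matrices, take $\epsilon/2$-nets of the Euclidean unit ball for the two factors of a rank-one matrix. Every element of $\Sigma_j\cap B_1$ is a sum of $j$ elements of $\Sigma_1\cap B_1$. Taking $\epsilon=\rho_j/n^2$, we see that \eqref{eq:tail} has $\nu$-measure at most
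\[
\big(n(5n^2/\rho_j)^{2b}\big)^j(\rho_j+\rho_j/n)^d\le n^{Cjb}\rho_j^{d'},\qquad d':=d-2kb=(1-o(1))d.
\]
The ratio $d'/k$ is of order $bn^{1/3}$, which dominates $b\log n$. Summing over $j$ therefore gives, for large $n$,
\[
\nu(T>t)\le n^{Cb}(1-t)^{d'}\sum_{j\ge1}e^{(j-1)(Cb\log n-d'/k)}\le2n^{Cb}(1-t)^{d'}.
\]
Since $-\log(1-t)\ge1/k$, the factor $2n^{Cb}$ is at most $(1-t)^{-o(d)}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
Let $\tau_*=\inf_{a>0}a/I(a)$. In the vector model,
\[
\frac1{\tau_*}=\sup_{\lambda>0}\sup_{a>0}\Big\{\frac{h(\lambda)}a-\frac{\lambda^2}{2a^3}\Big\}=\sup_{\lambda>0}\frac{(2h(\lambda)/3)^{3/2}}\lambda=c_*^{-3/2},
\]
and $\tau=k^{3/2}/n$. In the matrix model, $\tau_*=2c_*^{3/2}$ and $\tau=(2-o(1))k^{3/2}/n$. It thus suffices to treat the cases $\tau\le(1-\eta)\tau_*$ and $\tau\ge(1+\eta)\tau_*$ for fixed $\eta\in(0,1)$. We write $t=a/\sqrt k$, so that $td=ma/\tau$.

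\emph{Below the threshold.} Suppose that $\tau\le(1-\eta)\tau_*$. Outside a fixed compact subinterval of $(0,\infty)$, we have $I_0(a)\le a/\tau_*$, and we use \eqref{eq:cap}. Inside this interval, we use the limit in Lemma \ref{lem:data} and $I(a)\le a/\tau_*$. With \eqref{eq:bias}, we obtain for large $n$ and all $t\in[1/k,1)$ that
\[
\mu(\sigma_1>t)\ge\frac{(1-t)^m}{2m\sqrt k}\,e^{-(1-\eta/2)td}\ge(1-t)^{(1-\eta/3)d}.
\]
The last step uses $e^{-t}\ge1-t$, $m=o(d)$ and $\log(2m\sqrt k)=o(d/k)$. Lemmas \ref{lem:cone} and \ref{lem:major} show that $\|\cdot\|_1$ is optimal.

\emph{Above the threshold.} Suppose that $\tau\ge(1+\eta)\tau_*$. Choose fixed numbers $0<a<a'<(1+\eta)\tau_*I(a)$. Put $t'=a'/\sqrt k$, and consider the convex function $G=(\sigma_1-t)_+$. By \eqref{eq:bias} and Lemma \ref{lem:data},
\[
\E_\mu G\le\sqrt k\,\Pi(t)=e^{-m(I(a)+o(1))}.
\]
Lemma \ref{lem:est}(a), applied with a unit vector $x_0\in\Sigma_1$, gives
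\[
\E_\nu G\ge\tfrac12(t'-t)(1-t')^d=e^{-m(a'/\tau+o(1))}.
\]
Since $a'/\tau\le a'/((1+\eta)\tau_*)<I(a)$, we have $\E_\nu G>\E_\mu G$ for large $n$. By Lemma \ref{lem:opt}(b), $\|\cdot\|_1$ is not optimal.
\end{proof}

\section{Conclusion}

For uniformly random signals of sparsity or rank $k$, the $\ell_1$-norm and the nuclear norm solve \eqref{eq:main} exactly up to $k\sim c_*n^{2/3}$. For every $k$, the solution is equivalent to an elastic net whose Euclidean weight is $k^{3/2}/n$. Several questions remain open.

\begin{itemize}
\item \textbf{The shape above the threshold.} There we determine the optimizer only up to universal constants. It would be interesting to find its limiting profile near the extreme points of $B_1$ when $k/n^{2/3}$ converges to a value above $c_*$.
\item \textbf{Other structured sources.} Theorem \ref{thm:gradient} needs no symmetry, but our passage to singular data uses \eqref{eq:topk}. A substitute for this property could extend the results to overcomplete dictionaries or low-rank tensors.
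\item \textbf{Distributional robustness.} One may combine the convexity constraint with the Wasserstein ambiguity sets of \cite{LOS}. We do not know how the threshold and the Euclidean weight then depend on the radius and the transport cost.
\end{itemize}

\end{document}
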